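\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}
\newtheorem{dfn}{Definition}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\be}{\boldsymbol\varepsilon}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}

\title{The smooth inverses for which the $\varepsilon$--algorithm is exact are those of Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\varepsilon$--algorithm of Wynn can be applied in a vector space as soon as the inverse of a vector has been defined. With the matrix inverse, and with the inverse $\m u/(\m u,\m u)$, it is known to remain exact on the kernel of Shanks transformation. We determine all the inverses with this property among the $C^2$ diffeomorphisms, homogeneous of degree $-1$, between open cones of Banach spaces. Up to a linear isomorphism, they are the inverses of unital Jordan algebras. In this class of maps, exactness of the fourth column, exactness of all even columns, Wynn's acceleration estimate for sums of exponentials, and consistency of the rule around a cube are equivalent. In $\R^m$, if every nonzero vector is required to have an inverse, continuity can replace smoothness, and the vector $\varepsilon$--algorithm, for some inner product, is the only solution.
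\end{abstract}

\section{Presentation}

The $\varepsilon$--algorithm \cite{w56}, which implements Shanks transformation \cite{shanks}, uses only additions, subtractions and inversions. To accelerate a sequence $(\m S_n)$ in a vector space $E$ over $\K$ ($\R$ or $\mathbb C$) with the same rule, one has therefore only to decide what the inverse of a vector is. Wynn \cite{w62} proposed the componentwise inverse, the matrix inverse, and the Samelson inverse $\m u/(\m u,\m u)$, which gives the {\it vector $\varepsilon$--algorithm}. For each choice, the question is whether the algorithm still returns the limit of a sequence whose error satisfies a linear difference equation.

This question has been treated one inverse at a time. For matrices, there is a noncommutative version of the scalar theory \cite{w63,brz19}. For vectors, exactness was conjectured by Wynn \cite{wconj} and proved by McLeod \cite{mcleod} by means of Clifford algebras. Graves--Morris \cite{gm} gave another proof, based on Thiele fractions, which also covers complex coefficients, and Salam \cite{salam} expressed the algorithm by designants. Wynn's conjectures about pseudo--inverses were examined by Greville \cite{grev}. For a general vector space, Brezinski \cite{b75} modified the rule itself and obtained the topological $\varepsilon$--algorithms, later simplified by Brezinski and Redivo--Zaglia \cite{brz}. The discussion of inverses in \cite{brz} is our starting point. See \cite{jb} for a recent survey.

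\vskip 2mm

In this paper, we answer the question for all smooth inverses at once: the algorithm is exact if and only if the inverse is that of a Jordan algebra, up to a linear isomorphism. No product on $E$ is assumed. It is produced by the requirement that the fourth column eliminate two exponentials. To our knowledge, the necessity is new, and so is the sufficiency for Jordan algebras which cannot be embedded into an associative algebra.

Two other lines of work are close to this one. Springer \cite{springer} characterized Jordan algebras by axioms on a birational inversion. Svinolupov and Sokolov showed that the differential system which defines an inverse in a triple system is compatible exactly in the Jordan case (see \cite[Section 7]{sokolov}), and Jordan inverses were used for constructing integrable lattices in \cite{asy}. On the other hand, the scalar $\varepsilon$--algorithm is an integrable lattice equation \cite{pgr}, and vector and noncommutative equations of this type were studied in \cite{schief,bs}. We will see that, for the rules considered here, integrability and acceleration are the same condition.

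\vskip 2mm

Section \ref{sca} recalls the scalar case, and the main theorem is stated in Section \ref{inv}. Exactness in a Jordan algebra is proved in Section \ref{jor}, acceleration in Section \ref{acc}, and the converse results in Section \ref{con}. Section \ref{app} contains applications, among them the uniqueness of the vector $\varepsilon$--algorithm. Vectors, and series with vector coefficients, are written in bold.

\section{Shanks transformation and the $\varepsilon$--algorithm}
\label{sca}

We say that $(\m S_n)$ belongs to the {\it Shanks kernel of order $k$}, with limit or antilimit $\m S$, if
\begin{equation}
\label{ker}
a_0(\m S_n-\m S)+\cdots+a_k(\m S_{n+k}-\m S)=\m 0,\qquad n=0,1,\ldots,
\end{equation}
for some $a_i\in\K$ with $a_0a_k\ne0$ and $a_0+\cdots+a_k\neq0$. For a sequence of numbers, the $\varepsilon$--algorithm is
$$\varepsilon_{-1}^{(n)}=0,\qquad \varepsilon_0^{(n)}=S_n,\qquad
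\varepsilon_{k+1}^{(n)}=\varepsilon_{k-1}^{(n+1)}+1/\Delta\varepsilon_k^{(n)},$$
where $\Delta$ is the forward difference in $n$. On the kernel of order $k$, it gives $\varepsilon_{2k}^{(n)}=S$, provided that no division by zero occurs.

Given numbers with $1>|\lambda_1|>|\lambda_2|>\cdots>0$, we set
$$p_k(z)=\prod_{i=1}^k\Big(\frac{z-\lambda_i}{1-\lambda_i}\Big)^2=\sum_{j=0}^{2k}p_{k,j}z^j .$$
If $S_n-S\sim\sum_i\lambda_i^nu_i$ with all $u_i\ne0$, then $\varepsilon_{2k}^{(n)}-S\sim p_k(\lambda_{k+1})\lambda_{k+1}^nu_{k+1}$ \cite{w66,sidi}. Thus each even column removes one more exponential.

\section{The $\varepsilon$--algorithm associated with an inverse}
\label{inv}

Let $E$ and $F$ be Banach spaces over $\K$. The even columns will lie in $E$ and the odd ones in $F$, which may be $E$ or its dual, for example. A {\it cone} is a set stable under multiplication by nonzero scalars.

\begin{dfn}
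An {\em inverse} is a homeomorphism $\iota$ of a nonempty open cone $\Omega\subset E$ onto an open cone $\Omega'\subset F$ such that $\iota(\lambda\m u)=\iota(\m u)/\lambda$ for all $\lambda\ne0$. It is {\em smooth} if it is a $C^2$ diffeomorphism over $\K$. Its reciprocal map is denoted by $\kappa$.
\end{dfn}

The associated algorithm is $\be_{-1}^{(n)}=\m 0$, $\be_0^{(n)}=\m S_n$, and
\begin{equation}
\label{rule}
\be_{2k+1}^{(n)}=\be_{2k-1}^{(n+1)}+\iota(\Delta\be_{2k}^{(n)}),\qquad
\be_{2k+2}^{(n)}=\be_{2k}^{(n+1)}+\kappa(\Delta\be_{2k+1}^{(n)}).
\end{equation}
An element {\it exists} if all the differences met in its computation lie in $\Omega$ or $\Omega'$. Column $2k$ is {\it exact} if (\ref{ker}) implies $\be_{2k}^{(n)}=\m S$ whenever this element exists.

The form (\ref{rule}) is imposed by the invariances of the scalar algorithm. A rhombus rule which commutes with the translations of the even columns, and with those of the odd ones, has this form for some maps $\iota$ and $\kappa$. Their homogeneity expresses the effect of a change of scale. Finally, $\m S_n=\lambda^n\m u$ gives $\be_2^{(0)}=\lambda(\m u-\kappa(\iota(\m u)))$, so that column 2 is exact only if $\kappa\circ\iota$ is the identity.

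Wynn's cross rule holds for every inverse. With $\m c=\be_{2k}^{(n+1)}$, it reads
\begin{equation}
\label{cross}
\iota(\be_{2k+2}^{(n)}-\m c)=\iota(\be_{2k}^{(n)}-\m c)+\iota(\be_{2k}^{(n+2)}-\m c)-\iota(\be_{2k-2}^{(n+2)}-\m c),
\end{equation}
the last term being absent for $k=0$. Indeed, by (\ref{rule}), both sides are equal to $\Delta\be_{2k+1}^{(n)}$.

\vskip 2mm

The usual criterion of integrability for a rhombus rule is the following one \cite{bs}. Fix three distinct scalars $\tau_1,\tau_2,\tau_3$. From $\m x\in F$ and $\m x_1,\m x_2,\m x_3\in E$, compute $\m x_{ij}=\m x+(\tau_i-\tau_j)\iota(\m x_i-\m x_j)$. These seven elements are attached to vertices of a cube, and the three remaining faces give the values
$$\m z_i=\m x_i+(\tau_j-\tau_l)\,\kappa(\m x_{ij}-\m x_{il}),\qquad\{i,j,l\}=\{1,2,3\},$$
for the last vertex. The rule is {\it consistent around the cube} if any two of the $\m z_i$ agree whenever they exist. Let $\m a=\m x_2-\m x_1$, $\m b=\m x_3-\m x_2$, $\m d=\m a+\m b$, $\alpha=(\tau_2-\tau_1)/(\tau_3-\tau_1)$ and $\beta=1-\alpha$. Then
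\begin{equation}
\label{cube}
\m z_1=\m x_1+\beta\,\kappa(\iota(\m d)-\alpha\iota(\m a)),\qquad
\m z_3=\m x_3-\alpha\,\kappa(\iota(\m d)-\beta\iota(\m b)).
\end{equation}

A {\it Jordan algebra} is a vector space with a commutative bilinear product $\m x\circ\m y=L(\m x)\m y$ such that $L(\m x)$ commutes with $L(\m x^2)$. We always require a unit $\m e$. Let $U(\m x)=2L(\m x)^2-L(\m x^2)$. The element $\m x$ is {\it invertible} if $U(\m x)$ is bijective, and then $\m x^{-1}=U(\m x)^{-1}\m x$. For square matrices, $\m x\circ\m y=(\m x\m y+\m y\m x)/2$ and $U(\m x)\m y=\m x\m y\m x$.

\vskip 2mm

Our main result is the

\begin{theorem}
\label{main}
For a smooth inverse $\iota$, the following assertions are equivalent.
\begin{itemize}
\item[a)] There is a pair $\lambda\ne\mu$ in $\K\setminus\{0,1\}$ such that, for all $\m u,\m v\in\Omega$, the sequence $\m S_n=\lambda^n\m u+\mu^n\m v$ gives $\be_4^{(0)}=\m 0$ whenever this element exists.
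\item[b)] All even columns are exact.
\item[c)] Let $\m S_n=\m S+\sum_{i=1}^{k+1}\lambda_i^n\m u_i+o(|\lambda_{k+1}|^n)$, where $k$ is arbitrary, $1>|\lambda_1|>\cdots>|\lambda_{k+1}|>0$, $\m u_1,\ldots,\m u_k\in\Omega$ and $\m u_{k+1}\in E$. Then $\be_{2k}^{(n)}$ exists for large $n$, and
$$\be_{2k}^{(n)}-\m S=p_k(\lambda_{k+1})\lambda_{k+1}^n\m u_{k+1}+o(|\lambda_{k+1}|^n).$$
\item[d)] The rule is consistent around the cube.
\item[e)] There are a continuous product making $E$ a Jordan algebra, and an isomorphism $T:E\to F$, such that every $\m u\in\Omega$ is invertible and $\iota(\m u)=T\m u^{-1}$.
\end{itemize}
\end{theorem}

We prove that e) implies b) and d) in Section \ref{jor}, and that b) implies c) in Section \ref{acc}. Obviously b) implies a). In Section \ref{con}, we show that each of a), c) and d) implies e).

\section{The Jordan $\varepsilon$--algorithms}
\label{jor}

The map $T$ in e) only multiplies the odd columns. It is thus enough to study the rule
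\begin{equation}
\label{jea}
\be_{k+1}^{(n)}=\be_{k-1}^{(n+1)}+(\Delta\be_k^{(n)})^{-1}
\end{equation}
in a Jordan algebra $J$. No topology is needed in this section.

\subsection{Consistency around the cube}

Set $U(\m x,\m z)=U(\m x+\m z)-U(\m x)-U(\m z)$ and $V(\m x,\m y)\m z=U(\m x,\m z)\m y$. For matrices, the latter is $\m x\m y\m z+\m z\m y\m x$. We have $V(\m x,\m e)=V(\m e,\m x)=2L(\m x)$.

We use the following standard facts, valid over any field of characteristic zero \cite{jac,mcc}. If $\m x$ is invertible, then $(\m x^{-1})^{-1}=\m x$, $U(\m x^{-1})=U(\m x)^{-1}$, and
\begin{equation}
\label{vv}
V(\m x^{-1},U(\m x)\m y)=V(\m y,\m x),\qquad V(U(\m x)\m y,\m x^{-1})=V(\m x,\m y).
\end{equation}
The identities (\ref{vv}) are immediate in an associative algebra. They hold in general by Macdonald's theorem with inverses \cite{mcc}: an identity in $\m x,\m x^{-1},\m y,\m z$, linear in $\m z$, which is true in associative algebras, is true in all Jordan algebras. Finally, if $\m x$, $\m y$ and $\m y-\m x$ are invertible, so is $\m x^{-1}-\m y^{-1}$, and Hua's identity holds:
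\begin{equation}
\label{hua}
(\m x^{-1}-\m y^{-1})^{-1}=\m x+U(\m x)(\m y-\m x)^{-1}.
\end{equation}

\begin{prop}
\label{pc}
Let $\alpha,\beta$ be nonzero scalars with $\alpha+\beta=1$. If $\m a$, $\m b$, $\m d=\m a+\m b$ and $\m d^{-1}-\beta\m b^{-1}$ are invertible, so is $\m d^{-1}-\alpha\m a^{-1}$, and
$$\alpha(\m d^{-1}-\beta\m b^{-1})^{-1}+\beta(\m d^{-1}-\alpha\m a^{-1})^{-1}=\m d .$$
\end{prop}
\begin{proof}
The statement on Hua's identity, applied to $\m d^{-1}$ and $\beta\m b^{-1}$, shows that $\m z=\m b-\beta\m d=\alpha\m d-\m a$ is invertible. We now apply it to $\m x=\m d$, with $\m y=\m b/\beta$ and with $\m y=\m a/\alpha$. The two inverses in the statement exist, and they are $\m d+\beta U(\m d)\m z^{-1}$ and $\m d-\alpha U(\m d)\m z^{-1}$.
\end{proof}

By (\ref{cube}), this says that $\m z_1=\m z_3$. Permuting the indices, we see that e) implies d).

\subsection{A continued fraction for the ascending diagonals}

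Let $(\m S_n)$ be defined for all $n\in\mathbb Z$, and assume that $\be_{2k}^{(0)}$ exists. Denote the elements of the $N$th ascending diagonal by $\m x_m^N=\be_m^{(N-m)}$, for $-1\le m\le N\le2k$. The rule (\ref{jea}) becomes
$$\m x_{m+1}^N=\m x_{m-1}^{N-1}+(\m x_m^N-\m x_m^{N-1})^{-1},\qquad 0\le m<N .$$

We work in the Jordan algebra $J((w))$ of formal Laurent series, over the field $\K((w))$. A power series with an invertible constant term has a power series as its inverse, since this is true of its operator $U$. With $\nabla$ the backward difference, we can therefore define
$$\m G_0^N=\sum_{j\ge0}w^j\,\nabla^j\m S_N,\qquad
\m G_{m+1}^N=\m x_{m-1}^{N-1}+(1-w)(\m x_m^N-\m G_m^{N-1})^{-1},\quad 0\le m<N.$$
By induction, $\m G_m^N$ is a power series with constant term $\m x_m^N$. The next property says that the $N$th diagonal gives the Thiele expansion of $\m G_0^N$.

\begin{prop}
\label{pt}
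For $0\le m<N\le 2k$, the series $\m G_{m+1}^N-\m x_{m-1}^N$ is invertible, and
$$\m G_m^N=\m x_m^N+w\,(\m G_{m+1}^N-\m x_{m-1}^N)^{-1}.$$
\end{prop}
\begin{proof}
We have $\m G_0^N-\m S_N=w(\m G_0^N-\m G_0^{N-1})$, that is $(1-w)(\m G_0^N-\m S_N)=w(\m S_N-\m G_0^{N-1})$. This is the case $m=0$.

For $m\ge1$, let $\m a=\m x_m^N-\m G_m^{N-1}$ and $\m b=\m G_m^{N-1}-\m x_{m-2}^{N-1}$. The series $\m a$ is invertible. By the rule, $\m d=\m a+\m b$ is invertible and $\m d^{-1}=\m x_{m-1}^N-\m x_{m-1}^{N-1}$. By the result for $(m-1,N-1)$, $\m b$ is invertible and
$$\m d^{-1}-w\m b^{-1}=\m x_{m-1}^N-\m G_{m-1}^{N-1},$$
which is invertible too. The definitions now give
$$\m G_m^N-\m x_m^N=(1-w)(\m d^{-1}-w\m b^{-1})^{-1}-\m d,\qquad
\m G_{m+1}^N-\m x_{m-1}^N=(1-w)\m a^{-1}-\m d^{-1},$$
and we conclude by Property \ref{pc} with $\alpha=1-w$ and $\beta=w$.
\end{proof}

\subsection{The kernel}

In a Jordan algebra, the convergents of a continued fraction have no numerators and denominators. However, their pairwise products can be imitated, and this is sufficient for an argument on degrees.

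\begin{theorem}
\label{tk}
In any Jordan algebra over $\K$, all even columns of the algorithm (\ref{jea}) are exact.
\end{theorem}
\begin{proof}
Assume (\ref{ker}), with $k\geq1$ and $a_0+\cdots+a_k=1$. After a shift, it suffices to consider $\be_{2k}^{(0)}$. Since $a_0\ne0$, the recurrence extends the sequence to all $n\in\mathbb Z$. We take $N=2k$, drop this upper index, and set
$$\m r_m=\m G_m-\m x_m,\qquad \m c_{m+1}=\m x_{m+1}-\m x_{m-1}.$$
Then $\m r_m={\cal O}(w)$ for $0\le m\le2k$, and Property \ref{pt} gives
\begin{equation}
\label{rr}
\m r_{m+1}=w\,\m r_m^{-1}-\m c_{m+1},\qquad 0\le m<2k .
\end{equation}

Write $\sum_ia_i(1-z)^{k-i}=\sum_jq_{k-j}z^j$ and $q(w)=\sum_{j=0}^kq_jw^j$, so that $q_k=1$. Since $1-\nabla$ is the backward shift, (\ref{ker}) gives $\sum_jq_{k-j}\nabla^{l+j}(\m S_N-\m S)=\m 0$ for all $l\ge0$. This means that $q(\m G_0-\m S)$ is a polynomial of degree less than $k$. Hence $q\m r_0$ is a polynomial of degree at most $k$, whose coefficient of $w^k$ is $\m S-\m x_0$.

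Define $\m h_0=q^2\m e$, $\m h_{m+1}=w^{-1}U(\m r_m)\m h_m$, and the series of operators
$$X_m=V(\m r_m,\m h_m),\qquad Y_m=V(\m h_m,\m r_m).$$
Since $U(\m r_m)={\cal O}(w^2)$, we have $\m h_m={\cal O}(w^m)$, and therefore
\begin{equation}
\label{ord}
X_{2k}={\cal O}(w^{2k+1}).
\end{equation}
On the other hand, (\ref{rr}) and (\ref{vv}) give, as long as the indices do not exceed $2k$,
\begin{eqnarray*}
X_{m+1}&=&Y_m-V(\m c_{m+1},\m h_{m+1}),\\
Y_{m+1}&=&X_m-V(\m h_{m+1},\m c_{m+1}),\\
\m h_{m+2}&=&\m h_m+w^{-1}\big(U(\m c_{m+1})\m h_{m+1}-Y_m\m c_{m+1}\big).
\end{eqnarray*}
The last relation comes from the expansion
$$U(\m r_{m+1})\m h_{m+1}=w^2U(\m r_m^{-1})\m h_{m+1}-wV(\m r_m^{-1},\m h_{m+1})\m c_{m+1}+U(\m c_{m+1})\m h_{m+1}.$$
The initial values are $\m h_0=q^2\m e$, $\m h_1=w^{-1}(q\m r_0)^2$ and $X_0=Y_0=2qL(q\m r_0)$. By induction, none of these series has a term of degree greater than $2k$.

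Let brackets denote the coefficient of $w^{2k}$. We have $[\m h_0]=\m e$, $[\m h_1]=\m 0$ and $[\m h_{m+2}]=[\m h_m]$. For even $m$, it follows that $[Y_{m+1}]=[X_m]$ and $[X_{m+2}]=[X_m]-2L(\m c_{m+2})$. Since $[X_0]=2L(\m S-\m x_0)$, we obtain
$$[X_{2k}]=2L(\m S-\m x_0-\m c_2-\m c_4-\cdots-\m c_{2k})=2L(\m S-\m x_{2k}).$$
This operator is zero by (\ref{ord}). Applying it to $\m e$ gives $\be_{2k}^{(0)}=\m x_{2k}=\m S$.
\end{proof}

\section{Convergence and acceleration}
\label{acc}

For a smooth inverse, we set
$$P(\m u)=-D\iota(\m u)^{-1}:F\to E,\qquad \m u\in\Omega .$$
This operator depends continuously on $\m u$. By homogeneity, $P(\lambda\m u)=\lambda^2P(\m u)$ and $P(\m u)\iota(\m u)=\m u$.

\begin{theorem}
For a smooth inverse, assertion b) implies assertion c).
\end{theorem}
\begin{proof}
We can take $\m S=\m 0$. Given a nonnegative sequence $\eta_n\to0$, consider the class of sequences
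$$\m S_n=\sum_{i=1}^k\lambda_i^n\m u_i+\boldsymbol\rho_n,\qquad\|\boldsymbol\rho_n\|\le\eta_n|\lambda_k|^n,$$
with no condition if $k=0$. We claim that, uniformly on any such class, $\be_{2k}^{(n)}$ exists for large $n$, and its partial derivative with respect to $\m S_{n+j}$ tends to $p_{k,j}I$ in norm, for $0\le j\le2k$.

The class is convex, and it contains the sequence with $\boldsymbol\rho_n=\m 0$, for which $\be_{2k}^{(n)}=\m 0$ by b). Integrating the derivative along a segment, we see that the claim implies
\begin{equation}
\label{lin}
\be_{2k}^{(n)}=\sum_{j=0}^{2k}p_{k,j}\boldsymbol\rho_{n+j}+o\Big(\max_{0\le j\le2k}\|\boldsymbol\rho_{n+j}\|\Big)
\end{equation}
uniformly, and c) follows.

The claim is trivial for $k=0$. Assume it up to $k$, and take a class of order $k+1$, with $\m u_{k+1}\in\Omega$. It is contained in classes of all lower orders. Set $\lambda=\lambda_{k+1}$, $\m u=\m u_{k+1}$, $\sigma_n=p_k(\lambda)\lambda^n\neq0$ and $\m c=\be_{2k}^{(n+1)}$. By (\ref{lin}),
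$$\be_{2k}^{(n)}-\m c=\sigma_n(1-\lambda)(\m u+o(1)),\qquad
\be_{2k}^{(n+2)}-\m c=\sigma_n\lambda(\lambda-1)(\m u+o(1)).$$
If $k\ge1$, we also have $\be_{2k-2}^{(n+2)}-\m c=\sigma_n'(\m u_k+o(1))$, with $\sigma_n/\sigma_n'\to0$. These differences lie in $\Omega$ for large $n$, and the right hand side of (\ref{cross}) is $-(\lambda\sigma_n)^{-1}(\iota(\m u)+o(1))$, which lies in $\Omega'$. Thus $\be_{2k+2}^{(n)}$ exists, and $\be_{2k+2}^{(n)}-\m c=-\lambda\sigma_n(\m u+o(1))$.

Let $\partial$ be the derivative with respect to some $\m S_{n+j}$. We differentiate (\ref{cross}) and multiply by $-P(\be_{2k+2}^{(n)}-\m c)$. The derivatives of the columns $2k$ and $2k-2$ are bounded, and the last term contributes ${\cal O}(|\sigma_n/\sigma_n'|^2)$. We get
\begin{eqnarray*}
\partial\be_{2k+2}^{(n)}&=&\partial\m c+\frac{\lambda^2}{(1-\lambda)^2}\,\partial(\be_{2k}^{(n)}-\m c)+\frac1{(1-\lambda)^2}\,\partial(\be_{2k}^{(n+2)}-\m c)+o(1)\\
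&=&(1-\lambda)^{-2}\big(\partial\be_{2k}^{(n+2)}-2\lambda\,\partial\be_{2k}^{(n+1)}+\lambda^2\partial\be_{2k}^{(n)}\big)+o(1).
\end{eqnarray*}
Since $p_{k+1}(z)=p_k(z)(z-\lambda)^2/(1-\lambda)^2$, this is the claim for $k+1$.
\end{proof}

\section{The converse results}
\label{con}

Let $\iota$ be any smooth inverse. For $\m u,\m v\in\Omega$, we define
$$\m B(\m u,\m v)=\tfrac12P(\m u)D^2\iota(\m u)(\m v,\m v),\qquad
\m R(\m u,\m v)=P(\m v)\iota(\m u)-\m B(\m u,\m v).$$
In the scalar case, both terms of $\m R$ are equal to $v^2/u$. We will see that $\m R$ is the leading error of the fourth column, and that its vanishing defines a Jordan algebra.

\subsection{The error of the fourth column}

\begin{theorem}
\label{td}
Let $\m u,\m v\in\Omega$, and let $t\ne0$ tend to zero. The elements below exist for small $t$.
\begin{itemize}
\item[i)] If $\m S_n=\lambda^n\m u+t\mu^n\m v$, with $\lambda\ne\mu$ in $\K\setminus\{0,1\}$, then
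$$\be_4^{(0)}=t^2\,\frac{\mu^2(\lambda-\mu)^4}{\lambda^2(1-\lambda)^4}\,\m R(\m u,\m v)+o(t^2).$$
\item[ii)] If $\m x_1=\m 0$, $\m x_2=t\m v$ and $\m x_3=\m u$, then $\m z_3-\m z_1=t^2\beta\alpha^{-2}\m R(\m u,\m v)+o(t^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
Write $\m B=\m B(\m u,\m v)$. Let $a\ne0$ and $(a+bt+ct^2)^{-1}=a'+b't+c't^2+{\cal O}(t^3)$. By homogeneity and Taylor's formula at $\m u$ and at $\m v$, the map $\iota$ acts as follows:
\begin{eqnarray}
a\m u+bt\m v+ct^2\m B+o(t^2)&\longmapsto&P(\m u)^{-1}(a'\m u+b't\m v+c't^2\m B)+o(t^2),\label{t2}\\
a\m v+t\m h+o(t)&\longmapsto&P(\m v)^{-1}(\m v/a-t\m h/a^2)+o(t).\label{t1}
\end{eqnarray}
Since $\kappa$ is locally Lipschitz, it sends any expression of the form on the right to the corresponding one on the left.

i) By (\ref{t2}), the coefficients in the columns 1 and 2 are those produced by the scalar algorithm from $\lambda^n+t\mu^n$. Aitken's formula then gives
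$$\be_2^{(n)}=t\xi_n\m v+t^2\zeta_n\m B+o(t^2),\qquad \xi_n=\mu^n(\lambda-\mu)^2/(1-\lambda)^2,$$
where $\zeta_n$ depends only on $\lambda$, $\mu$ and $n$. We insert this into the right hand side of (\ref{cross}) and use (\ref{t1}). Since $1/(\xi_0-\xi_1)+1/(\xi_2-\xi_1)=-1/\xi_1$, we find
$$t\,\Delta\be_3^{(0)}=P(\m v)^{-1}(-\m v/\xi_1+t\m h)+o(t),\qquad \m h=\theta\m B-\lambda^{-2}P(\m v)\iota(\m u),$$
where $\theta$ depends only on $\lambda$ and $\mu$. Hence $\kappa(\Delta\be_3^{(0)})=-t\xi_1\m v-t^2\xi_1^2\m h+o(t^2)$, and
$$\be_4^{(0)}=t^2\big((\xi_1/\lambda)^2P(\m v)\iota(\m u)+(\zeta_1-\xi_1^2\theta)\m B\big)+o(t^2).$$
This formula also applies to the scalar algorithm with $u=v=1$, which is exact. Thus $\zeta_1-\xi_1^2\theta=-(\xi_1/\lambda)^2$, as required. After rescaling, each difference that we inverted tends to one of $\m u,\m v,\iota(\m u),\iota(\m v)$, which proves the existence.

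ii) By (\ref{cube}) and (\ref{t1}),
$$\m z_1=-t\beta\alpha^{-1}\m v-t^2\beta\alpha^{-2}P(\m v)\iota(\m u)+o(t^2).$$
By (\ref{t2}), $\m z_3$ is, up to $o(t^2)$, a combination of $\m u$, $t\m v$ and $t^2\m B$ whose coefficients depend only on $\alpha$. In the scalar case $z_3=z_1$, so that these coefficients are $0$, $-\beta\alpha^{-1}$ and $-\beta\alpha^{-2}$.
\end{proof}

Consequently, each of a) and d) implies $\m R=\m 0$. So does c). Indeed, let $\m S_n=\lambda^n\m u+\mu^n\m v$ with $1>|\lambda|>|\mu|>0$. Part i), with $t=(\mu/\lambda)^n$, shows that $(\lambda/\mu^2)^n\be_4^{(n)}$ tends to a nonzero multiple of $\m R(\m u,\m v)$. By c), with $\lambda_3=\mu^2/\lambda$ and $\m u_3=\m 0$, this limit is zero.

\subsection{Construction of the product}

The next result ends the proof of Theorem \ref{main}. The idea of recovering a product from the derivatives of an inversion is classical \cite{springer,sokolov}.

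\begin{theorem}
\label{tj}
If $\m R=\m 0$ on $\Omega\times\Omega$, then $P$ is the restriction of a continuous quadratic map on $E$, and assertion e) holds.
\end{theorem}
\begin{proof}
The vector $\m B(\m u,\m v)$ is quadratic in $\m v$, and the vectors $\iota(\m u)$ span $F$. Hence $\m v\mapsto P(\m v)\m f$ is the restriction of a quadratic map for each $\m f\in F$. Fix $\m e\in\Omega$. For small $\m h$, the value of the extension at $\m h$ is $(P(\m e+\m h)+P(\m e-\m h))/2-P(\m e)$. It is therefore a continuous quadratic map whose values are bounded operators.

Set $j=P(\m e)\iota$ and $U(\m v)=P(\m v)P(\m e)^{-1}$, and define $U(\m x,\m z)$ by polarization as before. Then $U(\m e)=I$ and, on $\Omega$,
$$j(\m u)=U(\m u)^{-1}\m u,\quad Dj(\m u)=-U(\m u)^{-1},\quad
D^2j(\m u)(\m a,\m b)=U(\m u)^{-1}U(\m u,\m a)U(\m u)^{-1}\m b.$$
The symmetry of the second derivative and the condition $\m R=\m 0$ become
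\begin{eqnarray}
U(\m u,U(\m u)\m a)\m b&=&U(\m u,U(\m u)\m b)\m a,\label{sym}\\
2U(\m v)j(\m u)&=&U(\m u,\m v)U(\m u)^{-1}\m v.\label{key}
\end{eqnarray}
Being polynomial in $\m u$, (\ref{sym}) holds for all $\m u,\m a,\m b\in E$. Likewise, (\ref{key}) holds for $\m u\in\Omega$ and all $\m v\in E$.

Define $\m x\circ\m y=\frac12U(\m e,\m x)\m y$. This product is commutative by (\ref{sym}) at $\m u=\m e$, and $\m e$ is its unit. At $\m u=\m e$, (\ref{key}) gives $U(\m v)\m e=\m v^2$. Its derivative at $\m u=\m e$ in the direction $\m v$ is $-2U(\m v)\m v=2U(\m v)\m v-4\m v^3$, where $\m v^3=\m v\circ\m v^2$. Thus $U(\m v)\m v=\m v^3$.

The derivative of (\ref{sym}) at $\m u=\m e$ in the direction $\m x$ shows that $U(\m x,\m a)\m b+4(\m x\circ\m a)\circ\m b$ is symmetric in $\m a$ and $\m b$. It is also symmetric in $\m x$ and $\m a$, and it equals $6\m v^3$ when $\m x=\m a=\m b=\m v$. A symmetric trilinear map is determined by its diagonal, so this expression is
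$$2\big(\m x\circ(\m a\circ\m b)+\m a\circ(\m x\circ\m b)+(\m x\circ\m a)\circ\m b\big).$$
In other words,
$$U(\m x,\m a)=2\big(L(\m x)L(\m a)+L(\m a)L(\m x)-L(\m x\circ\m a)\big),\qquad U(\m x)=2L(\m x)^2-L(\m x^2).$$

Write $L_i=L(\m u^i)$. For $\m a=\m e$, (\ref{sym}) reads $U(\m u,\m u^2)=2L_1U(\m u)$, that is
$$L_3=2L_1L_2+L_2L_1-2L_1^3 .$$
Applying this to $\m u$ gives $\m u\circ\m u^3=\m u^2\circ\m u^2$. The derivative of this last identity is
$$L_3=4L_2L_1-L_1L_2-2L_1^3 .$$
By subtraction, $L_1L_2=L_2L_1$, and $E$ is a Jordan algebra. For $\m u\in\Omega$, the operator $U(\m u)$ is bijective and $j(\m u)=\m u^{-1}$. This is e), with $T=P(\m e)^{-1}$.
\end{proof}

\section{Applications}
\label{app}

\subsection{The vector $\varepsilon$--algorithm}

Let $q$ be a nonzero quadratic form, scaled so that $q(\m e)=1$ for some $\m e$. Every vector is $a\m e+\m v$ with $\m v$ orthogonal to $\m e$. The relation $\m v^2=-q(\m v)\m e$ defines a Jordan algebra with unit $\m e$, in which
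\begin{equation}
\label{spin}
(a\m e+\m v)^{-1}=(a\m e-\m v)/q(a\m e+\m v).
\end{equation}
Thus Theorem \ref{tk} applies to $\iota(\m u)=\m u/q(\m u)$. For a real inner product, this is McLeod's theorem, and every nonzero vector has an inverse. These two facts characterize Wynn's choice, without any assumption of differentiability.

\begin{theorem}
\label{tv}
Let $\iota$ be an inverse, not assumed to be smooth, with $\K=\R$ and $\Omega=\Omega'=\R^m\setminus\{\m 0\}$. If column 4 is exact, then $\iota(\m u)=T\m u/(\m u,\m u)$ for some inner product and some nonsingular matrix $T$.
\end{theorem}
\begin{proof}
We first show that $\iota$ is smooth. Let $\m x$ vary in a small ball away from the origin, let $\m v\ne\m 0$ be small, and set $\m x'=\m x+\m v$ and $\m H(\m v)=\kappa(\iota(\m x')-\iota(\m x))$. By homogeneity and compactness, $\|\iota(\m u)\|\,\|\m u\|$ lies between two positive constants. Hence $\|\m H(\m v)\|\to\infty$ as $\m v\to\m 0$, uniformly in $\m x$.

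For $\rho\ne1$ close to 1, consider the sequence
$$\m S_0=(\m x+\m x')/(\rho-1),\qquad \m S_1=\m S_0+\m x,\qquad \m S_{n+2}=\rho\,\m S_n .$$
It belongs to the kernel of order 2 with $\m S=\m 0$, and its differences are $\m x,\m x',\rho\m x,\rho\m x',\ldots$ When $\rho\to1$, $\Delta\be_2^{(n)}$ tends to $\m x'-2\m H(\m v)$ for even $n$, and to $\m x+2\m H(\m v)$ for odd $n$. These vectors are nonzero, so that column 3 exists, and
$$\be_3^{(1)}\to\m f=\iota(\m x)+\iota(\m x+2\m H(\m v)),\qquad \be_3^{(3)}=\be_3^{(1)}/\rho .$$
For each $n$, either $\Delta\be_3^{(n)}=\m 0$, or $\be_4^{(n)}$ exists and vanishes. In the second case,
$$\Delta\be_3^{(n)}=-\iota(\be_2^{(n+1)})=(1-\rho)\big(\iota(\m x+\m x')+o(1)\big).$$
Adding the differences for $n=1$ and $n=2$, and letting $\rho\to1$, we get $\m f=\nu\,\iota(\m x+\m x')$ with $\nu\in\{0,1,2\}$. For small $\m v$, $\m f$ is close to $\iota(\m x)$ and $\iota(\m x+\m x')$ is close to $\iota(\m x)/2$. Therefore $\nu=2$, that is $\m f=\iota(\m x+\m v/2)$, or
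$$\m H(\m v/2)=\m x+2\m H(\m v).$$
With $\m g=\m x+\m H(\m v)\ne\m 0$, it follows that $\m H(2^{-l}\m v)=2^l\m g-\m x$, and
$$2^l\big(\iota(\m x+2^{-l}\m v)-\iota(\m x)\big)=\iota(\m g-2^{-l}\m x)\longrightarrow\iota(\m g)\qquad(l\to\infty),$$
locally uniformly in $\m x$. The derivative of $\iota$ in the direction $\m v$, in the sense of distributions, is thus the continuous function $\iota(\m g)$. Hence $\iota$ is $C^1$, and $D\iota(\m x)$ is nonsingular since $D\iota(\m x)\m v=\iota(\m g)\ne\m 0$ for all small $\m v\neq\m 0$. Then $\kappa$ is $C^1$, so is $\m g$ as a function of $\m x$, and $\iota$ is a $C^2$ diffeomorphism.

By Theorem \ref{main}, $\R^m$ is a Jordan algebra whose nonzero elements are all invertible. We conclude as in the theorem of Frobenius. The subalgebra generated by $\m e$ and one element is associative, and $U(\m a\circ\m b)=U(\m a)U(\m b)$ for $\m a,\m b$ in it \cite{jac}. It has no zero divisors, so it is $\R$ or $\mathbb C$. Every element is then $a\m e+\m v$ with $\m v$ in the set $W$ of vectors whose square is a nonpositive multiple of $\m e$.

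Let $\m v,\m v'\in W$ be non-proportional. Then $\m e,\m v,\m v'$ are independent. We have $(\m v\pm\m v')^2=a_\pm(\m v\pm\m v')+b_\pm\m e$, and the sum of these two squares lies in $\R\m e$. Hence $a_\pm=0$, and $\m v+\m v'$ is a purely imaginary element of a copy of $\mathbb C$. So $W$ is a subspace, on which $\m v^2=-q(\m v)\m e$ with $q$ positive definite. The inverse is (\ref{spin}), for the inner product given by $a^2+q(\m v)$.
\end{proof}

In particular, the inner product of the vector $\varepsilon$--algorithm cannot be replaced by another norm.

\begin{prop}
In a real normed space, column 4 of the algorithm with $\iota(\m u)=\m u/\|\m u\|^2$ is exact if and only if the norm comes from an inner product.
\end{prop}
\begin{proof}
The condition is sufficient by Theorem \ref{tk}. Conversely, $\iota$ preserves each plane, and Theorem \ref{tv} applies to it. All nonzero vectors of the plane are eigenvectors of $T$, so that $T$ is scalar and the norm is Euclidean there. The parallelogram law follows.
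\end{proof}

\subsection{Rectangular matrices}

Theorem \ref{tj} gives a simple test: if $P$ is not quadratic, then all the assertions of Theorem \ref{main} fail. Let us apply it to the pseudo--inverse $\iota(\m X)=\m X^+$, the case considered in \cite{wconj,grev}, on real $m\times s$ matrices of full rank with $m>s\ge2$. Differentiating $\kappa(\m Z)=\m Z^T(\m Z\m Z^T)^{-1}$ at $\m Z=\m X^+$ gives
$$P(\m X)\m Y=\m X\m Y\m X-(\m I-\m X\m X^+)\m Y^T\m X^T\m X .$$
With $\m e_i$ the canonical basis of $\R^m$, take $\m X=[\m e_1,\m e_2+t\m e_m,\m e_3,\ldots,\m e_s]$ and $\m Y^T=[\m e_2,\m 0,\ldots,\m 0]$. Up to a polynomial in $t$, the first column of $P(\m X)\m Y$ is $(\m e_2+t\m e_m)/(1+t^2)$. Thus $P$ is not quadratic. The case $m<s$ follows by transposition. Hence, on real matrices of full rank, the pseudo--inverse makes column 4 exact only for square matrices, rows and columns.

\subsection{The algorithms in finite dimension}

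When $E$ has a finite dimension, the structure theory of Jordan algebras \cite{jac} makes Theorem \ref{main} explicit. The quotient of the algebra by its radical $N$ is a direct sum of simple algebras, and the algorithm acts separately on each of them. Over $\mathbb C$, up to linear isomorphisms, the simple cases are

\begin{center}
\begin{tabular}{|l|l|}
\hline
space & inverse\\
\hline\hline
numbers & $1/u$\\
vectors, with a nondegenerate form $q$, $\dim\ge3$ & $\m u/q(\m u)$\\
square matrices & matrix inverse\\
symmetric matrices & matrix inverse\\
skew--symmetric matrices of even order & matrix inverse\\
Albert algebra, of dimension 27 & Jordan inverse\\
\hline
\end{tabular}
\end{center}

\noindent Over $\R$, one has to take their real forms, and these algebras themselves regarded as real ones. The Albert algebra cannot be embedded into an associative algebra, so that its algorithm is out of reach of the matrix and Clifford methods.

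The radical adds only affine recurrences. Indeed, there is a chain of ideals $N=N_0\supset\cdots\supset N_r=0$ with $N_i\circ N_i\subset N_{i+1}$ \cite{penico}. For $\m x$ invertible and $\m h\in N_i$, we have $(\m x+\m h)^{-1}=\m x^{-1}-U(\m x)^{-1}\m h$ modulo $N_{i+1}$. Once the array is known modulo $N_i$, its next components therefore obey an affine rule.

The simplest example is $\iota(\m u)=\m u/\langle\m y,\m u\rangle^2$, where $\m y$ is a nonzero linear functional on any vector space. It is exact by (\ref{spin}) and Theorem \ref{tk}. The numbers $\varepsilon_k^{(n)}=\langle\m y,\be_k^{(n)}\rangle$ obey the scalar algorithm and, with $c=\varepsilon_{2k}^{(n+1)}$, the rule (\ref{cross}) becomes
$$\frac{\be_{2k+2}^{(n)}-\m c}{(\varepsilon_{2k+2}^{(n)}-c)^2}=
\frac{\be_{2k}^{(n)}-\m c}{(\varepsilon_{2k}^{(n)}-c)^2}+
\frac{\be_{2k}^{(n+2)}-\m c}{(\varepsilon_{2k}^{(n+2)}-c)^2}-
\frac{\be_{2k-2}^{(n+2)}-\m c}{(\varepsilon_{2k-2}^{(n+2)}-c)^2}.$$
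As in the simplified algorithms of \cite{brz}, only even columns are combined, and $\m y$ has to be applied only to the terms of the sequence.

\section{Conclusions}

For a smooth inverse, there are only two possibilities. If it comes from a Jordan algebra, all even columns are exact, they accelerate sums of exponentials with the constants of the scalar algorithm, and the rule is consistent around the cube. Otherwise, the fourth column already fails on some sums of two exponentials, with the error given by Theorem \ref{td}.

The classification concerns the rhombus rules (\ref{rule}). The topological $\varepsilon$--algorithms of \cite{b75} use a fifth element of the array and are not covered by it. Exactness means here that the kernel of a column contains the Shanks kernel, with coefficients in $\K$, and the inclusion can be strict. Finally, we have removed the smoothness assumption only for $\Omega=\Omega'=\R^m\setminus\{\m 0\}$.

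\end{document}
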